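# A PRIORI ESTIMATES IMPLY SOLVABILITY FOR FINITE-HORIZON DISCRETE-TIME FORWARD-BACKWARD STOCHASTIC SYSTEMS AND CONVEX STOCHASTIC GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies fully coupled forward-backward stochastic difference systems on a finite horizon. The filtration is arbitrary, and the random coefficients are only continuous and of linear growth. Despite the lack of compactness, a Leray–Schauder–Borsuk principle holds in mean square: a system is solvable if it can be joined to an odd system by a Lipschitz deformation whose residual stays away from zero on one sphere. Moreover, the stability estimate for the given system alone implies well-posedness, which is false in continuous time. For continuously differentiable Lipschitz coefficients, well-posedness is equivalent to a uniform estimate for the variational equations and, when the noise is conditionally atomless, to uniform invertibility in a Riccati recursion. These results give existence and uniqueness criteria, without monotonicity or coercivity, for open-loop equilibrium points of nonzero-sum games with affine dynamics and convex costs.

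*2020 Mathematics Subject Classification.* Primary: 93E20, 39A50; Secondary: 91A15, 47H11.

*Key words and phrases.* Forward-backward stochastic difference equation, a priori estimate, topological degree, Riccati recursion, stochastic game.

## 1. Introduction

The stochastic maximum principle (MP) reduces a control problem or a game to a coupled forward-backward system, which then has to be solved. In continuous time, the main tools for this purpose are the four step scheme [15], the method of continuation [9], [18], [23], and decoupling fields [16].

A discrete-time stochastic MP was given by Lin and Zhang [13]. Wu and Zhang [22] developed it for noises that need be neither independent nor martingale differences, and extended it to games. Their theorems describe an equilibrium point but do not produce one. They obtain an equilibrium point only in a linear quadratic (LQ) example, under an assumption (A) that certain recursively defined matrices have bounded inverses. This leaves two questions. When is the Hamiltonian system of a nonlinear game solvable? What is the right general form of (A)?

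Ji and Liu [11] characterized unique solvability of linear systems with deterministic homogeneous coefficients, and solved nonlinear Lipschitz systems under monotonicity. Domination-monotonicity conditions are used in [17], mean-field systems are studied in [24], and a contraction method for the infinite horizon is given in [4]. For LQ games with random coefficients, see [21]. The nonlinear results in these papers rest on sufficient structural conditions.

For a deterministic difference system, much less is needed. The problem is finite-dimensional, so degree theory turns an a priori estimate into a solution. With general noise the unknown lies in an infinite-dimensional space, and the operator is neither a compact perturbation of the identity nor weakly continuous. Even for smooth coefficients it is usually not Fréchet differentiable. In such a space an estimate normally does not imply existence, as the unilateral shift shows.

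The purpose of this paper is to prove that the finite-dimensional conclusions nevertheless hold. For a finite horizon, an arbitrary filtration, and continuous coefficients of linear growth, we obtain the following results.

1. A mean-square estimate on one sphere, along a Lipschitz deformation to an odd system, gives a solution (Theorem 2.8).
2. The stability estimate for one system gives its well-posedness. No path of equations is required (Theorem 2.9).
3. If the coefficients are also $C^1$ and Lipschitz, well-posedness is equivalent to a uniform estimate for the variational equations (Theorem 2.11). A nonlinear form of (A) is then sufficient, and it is necessary for conditionally atomless noise (Theorem 2.12).

All solutions are adapted to the given filtration. The main new step turns a mean-square estimate into a pointwise one. A large approximate solution supported on an event of small conditional probability is almost invisible to the earlier equations. Such pieces can be pasted together, so the global estimate limits their size. The resulting pointwise bound permits a finite-dimensional degree argument.

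Section 2 proves these results. Section 3 applies them to games with affine dynamics and convex costs, and Section 4 treats two examples. Comparisons with earlier work are collected in Section 5.

## 2. Solvability of one kind of discrete-time forward-backward stochastic system

### 2.1. Preliminaries and formulation of the problem

We write $|\cdot|$ for the Euclidean norm and the operator norm, and $C$ for a generic constant. Fix $N\ge1$, a complete probability space, and a filtration $\mathcal F_0\subset\cdots\subset\mathcal F_N$ with $\mathcal F_0$ generated by the null sets. Put $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k]$. Relations between random variables hold almost surely.

Let $\mathbb H$ be the Hilbert space of adapted square-integrable $\mathbb R^r$-valued sequences $\theta=(\theta_0,\dots,\theta_N)$. Set $\theta_{-1}=0$ and
$$[\theta]_k=\Big(\mathbb E_k\sum_{j\ge k}|\theta_j|^2\Big)^{1/2},\qquad \|\theta\|=[\theta]_0,\qquad \|\theta\|_\infty=\max_k\operatorname{ess\,sup}|\theta_k|.$$
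For $e\in\mathbb H$ we consider the system
$$\Phi_k(\theta):=f_k(\theta_{k-1})+g_k(\theta_k)+\mathbb E_k[h_{k+1}(\theta_{k+1})]=e_k,\qquad 0\le k\le N,\tag{1}$$
where $f_0=h_0=h_{N+1}=0$. Our standing assumption is the following.

**(H1)** The maps $f_k,g_k,h_k:\Omega\times\mathbb R^r\to\mathbb R^r$ are $\mathcal F_k$-measurable in $\omega$ and continuous in $x$. There are $L\ge1$ and nonnegative adapted square-integrable sequences $a,\rho$, with $\mathbb E_{k-1}\rho_k^2\le L^2$ for $k\ge1$, such that
$$|f_k(x)|\le a_k+\rho_k|x|,\qquad |g_k(x)|\le a_k+L|x|,\qquad |h_k(x)|\le\rho_k(a_k+|x|).$$

By the conditional Cauchy–Schwarz inequality, $\Phi$ maps $\mathbb H$ into itself and
$$[\Phi(\theta)]_k\le\rho_k|\theta_{k-1}|+3L([a]_k+[\theta]_k).\tag{2}$$

The model case has $\theta_k=(X_k,P_k,Q_k)$ and reads
$$\begin{cases}X_{k+1}=b(k,\theta_k)+\sigma(k,\theta_k)W_k,\\ P_k=\mathbb E_k[\varphi(k+1,\theta_{k+1})],\quad Q_k=\mathbb E_k[\varphi(k+1,\theta_{k+1})W_k^\top],\\ X_0=x_0,\quad P_N=0,\quad Q_N=0.\end{cases}\tag{3}$$
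Here $W_k$ is $\mathcal F_{k+1}$-measurable with $\mathbb E_k|W_k|^2\le C$, and $b,\sigma,\varphi$ are adapted, continuous and bounded by $C(1+|\theta|)$. Then (H1) holds with $a_k=\rho_k=C(1+|W_{k-1}|)$, where $W_{-1}=0$. The Hamiltonian systems of [22] with closed control domains also have the form (1): add the control to $\theta$ and write the MP condition as a projection equation.

We call (1) *well posed with constant* $C_0$ if $\Phi:\mathbb H\to\mathbb H$ is bijective and satisfies the *stability estimate*
$$\|\theta-\theta'\|\le C_0\|\Phi(\theta)-\Phi(\theta')\|.\tag{4}$$

For $k\ge1$, let $\mathbb H_k$ consist of the elements of $\mathbb H$ that vanish before time $k$. Given $\bar\theta\in\mathbb H$ and $w\in\mathbb H_k$, put $\Delta(w)=\Phi(\bar\theta+w)-\Phi(\bar\theta)$. Then $\Delta_j(w)=0$ for $j<k-1$, and
$$\Delta_j(1_Bw)=1_B\Delta_j(w),\qquad j\ge k,\quad B\in\mathcal F_k.\tag{5}$$
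Call $B\in\mathcal F_k$ *$\varepsilon$-thin* if $\mathbb E_{k-1}[\rho_k^21_B]\le\varepsilon^2$. For such an event, the remaining component satisfies
$$\mathbb E|\Delta_{k-1}(1_Bw)|^2\le\varepsilon^2\,\mathbb E\big[1_B(2a_k+2|\bar\theta_k|+|w_k|)^2\big].\tag{6}$$

### 2.2. From approximate solutions to exact solutions

An *$\mathcal F_k$-subsequence* is a subsequence given by strictly increasing $\mathcal F_k$-measurable indices. Such indices commute with $\mathbb E_k$, which is understood after localization on sets of $\mathcal F_k$ when necessary. An almost surely bounded sequence of $\mathcal F_k$-measurable vectors has a convergent $\mathcal F_k$-subsequence [8, Section 1.6].

A non-null $A\in\mathcal F_{k+1}$ is an *$\mathcal F_k$-atom* if each of its $\mathcal F_{k+1}$-measurable subsets equals $A\cap G$ for some $G\in\mathcal F_k$. We need the following splitting property.

**(S)** If a non-null $B\in\mathcal F_{k+1}$ contains no $\mathcal F_k$-atom, then for every $n$ it contains $n$ disjoint events of $\mathcal F_{k+1}$ whose conditional probabilities given $\mathcal F_k$ are all positive on one non-null $G\in\mathcal F_k$.

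Indeed, if $B'\subset B$ and $\mathbb E_k1_{B'}\cdot\mathbb E_k1_{B\setminus B'}=0$, then $B'=B\cap\{\mathbb E_k1_{B'}>0\}$. This proves the case $n=2$. For the induction, intersect the last event with $G$ and split it again.

The next lemma is a conditional form of Fatou's lemma in several dimensions [1]. Its last step is the conditional Lyapunov theorem [7], proved by the method of [14].

**Lemma 2.1.** *Let $\zeta^n=(\xi^n,S^n)$ be $\mathcal F_{k+1}$-measurable with values in $\mathbb R^r\times[0,\infty)$. Suppose that $|\xi^n|\le\gamma+\rho\sqrt{S^n}$ with $\gamma\in L^1$ and $\rho\in L^2$, that $\mathbb E_kS^n<\infty$, and that $\mathbb E_k\zeta^n$ has a finite limit $(m,s)$. Then $\zeta^n$ converges along an $\mathcal F_{k+1}$-subsequence to some $(\xi,S)$ with $\mathbb E_k\xi=m$ and $\mathbb E_kS\le s$.*

*Proof.* By partitioning $\Omega$ into sets of $\mathcal F_k$, we may assume $\sup_n\mathbb E_kS^n\le C$. Then $\{\xi^n\}$ is uniformly integrable, and remains so along every $\mathcal F_k$-subsequence.

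Take a maximal disjoint family of $\mathcal F_k$-atoms. It is countable; let $D$ be the complement of its union. On each atom $A$, the variable $\zeta^n$ equals $\mathbb E_k[1_A\zeta^n]/\mathbb E_k1_A$, with $0/0=0$. These variables are $\mathcal F_k$-measurable and almost surely bounded in $n$. After passing to a diagonal $\mathcal F_k$-subsequence, $\zeta^n$ therefore converges outside $D$.

By Komlós' theorem [12], an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost surely. Pass to such a subsequence and call the limit $(\bar\xi,\bar S)$. Uniform integrability and Fatou's lemma give $\mathbb E_k\bar\xi=m$ and $\mathbb E_k\bar S\le s$.

Fix $\omega$. By Carathéodory's theorem, $(\bar\xi,\bar S)$ is a limit of convex combinations of $r+2$ terms $\zeta^n$ whose indices tend to infinity. We may assume that the weights converge, and that each term either converges or has $S^n\to\infty$. In the latter case its weight $p$ satisfies $pS^n=O(1)$, so $p\to0$ and $p|\xi^n|\to0$. Hence there are cluster points $\zeta_1,\dots,\zeta_{r+2}$ of $\{\zeta^n\}$ and convex weights $p_i$ with
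$$\sum_ip_i\zeta_i=(\bar\xi,S'),\qquad S'\le\bar S.$$
These conditions define a set with measurable graph and nonempty sections. The measurable selection theorem [3, Theorem III.22] lets us take $p_i,\zeta_i$ to be $\mathcal F_{k+1}$-measurable.

Partition $D$ into countably many events $D'\in\mathcal F_{k+1}$ on which all $\zeta_i$ are bounded. The $\mathcal F_{k+1}$-measurable convex weights $q$ on $D'$ with
$$\mathbb E_k\Big[1_{D'}\sum_i(q_i-p_i)\zeta_i\Big]=0$$
form a nonempty weakly compact convex subset of $L^2$. Let $q$ be an extreme point.

Suppose that $q_i,q_j\ge\eta>0$ on a non-null $B\subset D'$, with $i\ne j$. Take $B_1,\dots,B_{r+2}$ and $G$ from (S). The vectors $\mathbb E_k[1_{B_l}(\zeta_i-\zeta_j)]\in\mathbb R^{r+1}$ satisfy a linear relation with an $\mathcal F_k$-measurable unit coefficient vector $c$. Thus $\chi=1_G\sum_lc_l1_{B_l}$ is nonzero, $|\chi|\le1$, and $\mathbb E_k[\chi(\zeta_i-\zeta_j)]=0$. Replacing $(q_i,q_j)$ by $(q_i\pm\eta\chi,q_j\mp\eta\chi)$ contradicts extremality. So every $q_i$ takes only the values $0$ and $1$.

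Define $(\xi,S)=\sum_iq_i\zeta_i$ on each $D'$, and $(\xi,S)=\lim\zeta^n$ outside $D$. Monotone convergence gives $\mathbb E_kS\le s$. Then $|\xi|\le\gamma+\rho\sqrt S$ is integrable, and dominated convergence gives $\mathbb E_k\xi=m$. Since $(\xi,S)$ is a cluster point, we obtain the subsequence by taking as $l$th index the first later $n$ with $|\zeta^n-(\xi,S)|<1/l$. $\square$

**Lemma 2.2.** *Assume (H1). If $\|\theta^n\|\le R$ and $\|\Phi(\theta^n)\|\to0$, then $\Phi(\theta)=0$ for some $\theta$ with $\|\theta\|\le R$.*

*Proof.* We may assume $\Phi(\theta^n)\to0$ almost surely. Put
$$S_k^n=\mathbb E_k\sum_{j=0}^N|\theta_j^n|^2,\qquad m_k^n=\mathbb E_k[h_{k+1}(\theta^n_{k+1})].$$
Then $|\theta_k^n|\le\sqrt{S_k^n}$ and $|m_k^n|\le L([a]_k+\sqrt{S^n_k})$.

We construct nested $\mathcal F_k$-subsequences along which $(\theta_k^n,m_k^n,S_k^n)$ has a finite limit $(\theta_k,m_k,S_k)$. For $k=0$ this is the Bolzano–Weierstrass theorem, and $S_0\le R^2$. Given the $k$th subsequence, apply Lemma 2.1 along it to $(h_{k+1}(\theta^n_{k+1}),S^n_{k+1})$. Refine the result so that the bounded sequences $\theta^n_{k+1}$ and $m^n_{k+1}$ converge too. Continuity of $h_{k+1}$ gives
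$$m_k=\mathbb E_k[h_{k+1}(\theta_{k+1})],\qquad \mathbb E_kS_{k+1}\le S_k.$$
The sequence $\theta$ is adapted, and $\sum_j|\theta_j|^2=S_N$ gives $\|\theta\|\le R$. Passing to the limit in $f_k(\theta^n_{k-1})+g_k(\theta_k^n)+m_k^n$ gives $\Phi_k(\theta)=0$. $\square$

### 2.3. Local estimates and finite-dimensional approximation

We first discard a small set on which the data are badly behaved.

**Lemma 2.3.** *Let $\Gamma_0,\dots,\Gamma_N$ be adapted with values in a Polish space, and let $\eta>0$. There are a compact set $\mathcal K$ and events $\Omega=\Omega_0\supset\cdots\supset\Omega_N$, $\Omega_k\in\mathcal F_k$, such that $\Gamma_k\in\mathcal K$ on $\Omega_k$ and each $\Omega_{k-1}\setminus\Omega_k$ is $\eta$-thin. Moreover, $\mathbb P(\Omega_N)$ can be taken arbitrarily close to $1$.*

*Proof.* Choose compact sets $\mathcal K_n$ with $\mathbb P(\Gamma_k\in\mathcal K_n)\to1$ for all $k$. Put $\Sigma_N^n=\{\Gamma_N\in\mathcal K_n\}$ and
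$$\Sigma^n_{k-1}=\{\Gamma_{k-1}\in\mathcal K_n\}\cap\big\{\mathbb E_{k-1}[\rho_k^21_{\Omega\setminus\Sigma_k^n}]\le\eta^2\big\}.$$
Markov's inequality and backward induction give $\mathbb P(\Sigma_k^n)\to1$. Since $\mathcal F_0$ is trivial, $\Sigma_0^n=\Omega$ for large $n$. Take $\Omega_k=\Sigma_0^n\cap\cdots\cap\Sigma_k^n$. $\square$

Given these events, let $\tilde{\mathbb H}=\{\theta\in\mathbb H:\theta_k=0\text{ outside }\Omega_k\text{ for all }k\}$. Let $\tilde\Phi$ be the operator with coefficients $1_{\Omega_k}(f_k,g_k,h_k)$. It takes values in $\tilde{\mathbb H}$. For $\theta\in\tilde{\mathbb H}$,
$$\Phi_j(\theta)-\tilde\Phi_j(\theta)=1_{\Omega_j^c}\big(f_j(\theta_{j-1})+g_j(0)\big)+\mathbb E_j[1_{\Omega^c_{j+1}}h_{j+1}(0)].$$
With $a'_j=1_{\Omega_j^c}a_j$, thinness therefore gives
$$[\Phi(\theta)-\tilde\Phi(\theta)]_k\le3L[a']_k+\eta[\theta]_k\qquad\text{on }\Omega_k.\tag{7}$$

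The next lemma shows that a bound on thin events is enough to give a bound everywhere.

**Lemma 2.4.** *Suppose $\rho_k\le K$ on $\Omega_k$. Let $\theta\in\tilde{\mathbb H}$ satisfy $\|\theta\|\le R$ and, for $1\le k\le N$,
$$[\theta]_k\le K'(1+|\theta_{k-1}|)\quad\text{on every $\varepsilon$-thin $A\in\mathcal F_k$ contained in }\Omega_k.$$
Then $\|\theta\|_\infty<M$, where $M$ depends only on $N,R,K,K',\varepsilon$.*

*Proof.* Put $M_0=R$ and $M_k=\max\{KM_{k-1}/\varepsilon,\ K'(1+M_{k-1})\}$. Suppose $[\theta]_{k-1}\le M_{k-1}$. The event $A=\{[\theta]_k>M_k\}$ lies in $\Omega_k$, and Chebyshev's inequality gives
$$\mathbb E_{k-1}[\rho_k^21_A]\le K^2M_{k-1}^2/M_k^2\le\varepsilon^2.$$
So $A$ is thin, and $[\theta]_k\le K'(1+M_{k-1})\le M_k$ on $A$. Hence $A$ is null. By induction we may take $M=1+\max_kM_k$. $\square$

The following construction is a version of the finite approximation of nested information in [10].

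**Lemma 2.5.** *Let $\mathcal A_k\subset\mathcal F_k$ be finite $\sigma$-fields and let $\eta'>0$. There is a filtration of finite $\sigma$-fields $\mathcal G_k$, with $\mathcal A_k\subset\mathcal G_k\subset\mathcal F_k$, having the following property. If $\xi$ is $\mathcal G_{k+1}$-measurable and $|\xi|\le1$, then $\mathbb E_k\xi$ is uniformly within $\eta'$ of a $\mathcal G_k$-measurable variable.*

*Proof.* Put $\mathcal B_N=\mathcal A_N$. If $\mathcal B_{k+1}$ has cells $B_1,\dots,B_s$, let $\mathcal B_k$ be generated by $\mathcal A_k$ and the integer parts of $s\,\mathbb E_k1_{B_i}/\eta'$. Set $\mathcal G_k=\mathcal B_0\vee\cdots\vee\mathcal B_k$. Write $\xi=\sum_i\xi_i1_{B_i}$ with $\xi_i$ being $\mathcal G_k$-measurable and $|\xi_i|\le1$. Then $\mathbb E_k\xi=\sum_i\xi_i\mathbb E_k1_{B_i}$, and each $\mathbb E_k1_{B_i}$ is within $\eta'/s$ of a $\mathcal G_k$-measurable variable. $\square$

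By a *deformation* we mean a family $\Phi^\lambda$, $0\le\lambda\le1$, of operators of the form (1) whose coefficients are continuous in $(\lambda,x)$, satisfy (H1) with common $a,\rho,L$, and are odd in $x$ when $\lambda=0$. Consider the condition
$$\delta:=\inf\{\|\Phi^\lambda(\theta)\|:\ 0\le\lambda\le1,\ \|\theta\|=R\}>0,\tag{8}$$
where $R>0$. Write
$$\mathcal S=\{(\lambda,\theta):\ \|\theta\|\le R,\ \|\Phi^\lambda(\theta)\|\le\delta/4\}.$$

**Lemma 2.6.** *Let a deformation satisfy (8). Suppose there are $\varepsilon,C_1>0$ and finite nonnegative $\mathcal F_k$-measurable variables $\kappa_k$ such that, for all $(\lambda,\theta)\in\mathcal S$ and $1\le k\le N$,
$$[\theta]_k\le\kappa_k(1+|\theta_{k-1}|)+C_1[\Phi^\lambda(\theta)]_k\quad\text{on every $\varepsilon$-thin }A\in\mathcal F_k.\tag{9}$$
Then $\Phi^1(\theta)=0$ has a solution with $\|\theta\|<R$.*

*Proof.* The proof has three parts.

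**Part 1: a uniform bound.** Fix $\eta>0$ with $C_1\eta\le1/2$ and $\eta(2+R)\le\delta/4$. Put $\kappa_0=0$ and apply Lemma 2.3 to
$$\Gamma_k=(f_k,g_k,h_k,\ \kappa_k+\rho_k+[a]_k)\in C([0,1]\times\mathbb R^r;\mathbb R^{3r})\times\mathbb R,$$
with the topology of locally uniform convergence. We obtain $K$ with $\kappa_k+\rho_k+[a]_k\le K$ on $\Omega_k$, and we may require $3L\|a'\|\le\eta$.

Suppose that
$$\theta\in\tilde{\mathbb H},\qquad\|\theta\|\le R,\qquad\sum_j|\tilde\Phi_j^\lambda(\theta)|^2\le\eta^2.\tag{10}$$
By (7), $\|\Phi^\lambda(\theta)\|\le\eta(2+R)$. Thus $(\lambda,\theta)\in\mathcal S$, and $\|\theta\|<R$ by (8). On an $\varepsilon$-thin subset of $\Omega_k$, (7) and (9) give
$$[\theta]_k\le K(1+|\theta_{k-1}|)+C_1(\eta+3LK)+\tfrac12[\theta]_k.$$
By Lemma 2.4 there is $M$, independent of $(\lambda,\theta)$, such that (10) implies $\|\theta\|_\infty<M$.

**Part 2: a finite-dimensional system.** Let $0<\eta'<1$. By compactness, $1_{\Omega_k}(f_k,g_k,h_k)$ can be approximated within $\eta'$, uniformly in $\omega$, $\lambda$ and $|x|\le M$, by coefficients measurable with respect to a finite $\sigma$-field $\mathcal A_k\subset\mathcal F_k$ containing $\Omega_k$. Take $\mathcal G_k$ from Lemma 2.5. On the finite-dimensional space $V$ of $\{\mathcal G_k\}$-adapted elements of $\tilde{\mathbb H}$, define
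$$\Psi_k^\lambda(\theta)=\mathbb E[\tilde\Phi^\lambda_k(\theta)\,|\,\mathcal G_k].$$
This is a continuous map from $[0,1]\times V$ to $V$, and $\Psi^0$ is odd.

Let $\theta\in V$ with $\|\theta\|_\infty\le M$. The approximation of $1_{\Omega_{k+1}}h_{k+1}(\theta_{k+1})$ is $\mathcal G_{k+1}$-measurable and bounded by $K(K+M)+1$. Hence $\tilde\Phi_k^\lambda(\theta)$ is within $\eta'(4+K(K+M))$ of a $\mathcal G_k$-measurable variable, and within twice this distance of $\Psi_k^\lambda(\theta)$. Choose $\eta'$ so that the latter distance is at most $\eta/\sqrt{N+1}$.

**Part 3: the degree argument.** Let $O=\{\theta\in V:\|\theta\|<R,\ \|\theta\|_\infty<M\}$. By Part 2, a zero of $\Psi^\lambda$ in $\bar O$ satisfies (10), so it lies in $O$ by Part 1. Therefore $\deg(\Psi^\lambda,O,0)$ does not depend on $\lambda$. By Borsuk's theorem [5, Section 4], an odd map without zeros on the boundary of a bounded symmetric neighbourhood of $0$ has odd degree.

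Thus $\Psi^1$ has a zero $\theta\in O$, and $\|\Phi^1(\theta)\|\le\eta(2+R)$. Let $\eta\to0$ and apply Lemma 2.2. The resulting solution has norm less than $R$ by (8). $\square$

Condition (9) is easy to obtain from a linear estimate.

**Lemma 2.7.** *Assume (H1), and suppose $\|w\|\le C_0\|\Phi(w)-\Phi(0)\|$ whenever $\|w\|\le R$, where $R\le\infty$. If $\|\theta\|\le R$, then on every $(2C_0)^{-1}$-thin $A\in\mathcal F_k$,
$$[\theta]_k\le(2+10C_0L)[a]_k+2C_0\big([\Phi(\theta)]_k+\rho_k|\theta_{k-1}|\big).$$*

*Proof.* Let $w\in\mathbb H_k$ agree with $\theta$ from time $k$ on, and take $\bar\theta=0$. For $B\subset A$ in $\mathcal F_k$, apply the assumed estimate to $1_Bw$. By (5) and (6),
$$\mathbb E\big[1_B[\theta]_k^2\big]\le\mathbb E\Big[1_B\Big(C_0^2[\Delta(w)]_k^2+\tfrac14(2a_k+|\theta_k|)^2\Big)\Big].$$
Since $B$ is arbitrary and $|\theta_k|\le[\theta]_k$, we get $[\theta]_k\le2C_0[\Delta(w)]_k+2a_k$ on $A$. From time $k$ on, $\Phi(w)$ and $\Phi(\theta)$ differ only by the term $f_k(0)-f_k(\theta_{k-1})$. By (H1) and (2),
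$$[\Delta(w)]_k\le[\Phi(\theta)]_k+2a_k+\rho_k|\theta_{k-1}|+3L[a]_k,$$
and the claim follows. $\square$

### 2.4. The solvability theorems

For the first theorem we use a Lipschitz condition in the parameter only.

**(H2)** The coefficients of $(\Phi^\lambda-\Phi^\mu)/(\lambda-\mu)$, $\lambda\ne\mu$, satisfy (H1) with the same $a,\rho,L$ as the deformation.

After enlarging $a,\rho,L$, this holds for every piecewise linear path of operators satisfying (H1).

**Theorem 2.8.** *If a deformation satisfies (H2) and (8), then $\Phi^1(\theta)=0$ has a solution in $\mathbb H$ with $\|\theta\|<R$.*

*Proof.* We verify (9) with
$$c=\frac{\delta}{8R},\qquad\varepsilon=\frac{\delta}{8(\|a\|+2R)},\qquad C_1=\frac2c.$$
Thin means $\varepsilon$-thin in this proof. Fix $k\ge1$ and $(\mu,\bar\theta)\in\mathcal S$, so that $\|\bar\theta\|<R$. Put $\Delta(w)=\Phi^\mu(\bar\theta+w)-\Phi^\mu(\bar\theta)$, and call $w\in\mathbb H_k$ *flat* if
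$$[\Delta(w)]_k\le c[w]_k.$$
The zero sequence is flat. By (5), if $w,w'$ are flat and $B\in\mathcal F_k$, then $1_Bw+1_{B^c}w'$ is flat. Define
$$\kappa=\operatorname{ess\,sup}\{[w]_k:\ w\text{ flat},\ \|w\|\le2R\}.$$

**Part 1: $\kappa$ is finite on every thin event.** On an ordinary atom of $(\Omega,\mathcal F_k,\mathbb P)$ of probability $p$, we have $\kappa\le2R/\sqrt p$. It remains to consider a thin $A\in\mathcal F_k$ that contains no such atom.

Let $w$ be flat and vanish outside $A$. We claim that $\|\bar\theta+w\|<R$. The set function
$$B\mapsto\|\bar\theta+1_Bw\|^2-\|\bar\theta\|^2$$
is an atomless signed measure on the $\mathcal F_k$-measurable subsets of $A$. If the claim failed, some $B\subset A$ would give $\|\bar\theta+1_Bw\|=R$, and hence $\|1_Bw\|\le2R$. Flatness and (6) would then imply
$$\|\Phi^\mu(\bar\theta+1_Bw)\|\le\delta/4+2cR+\varepsilon(2\|a\|+4R)=3\delta/4,$$
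contrary to (8).

Thus every flat $w$ supported in $A$ has $\|w\|\le2R$. By pasting, the corresponding variables $[w]_k$ form an upward directed family, and its essential supremum is $1_A\kappa$. Monotone convergence gives $\mathbb E[1_A\kappa^2]\le4R^2$. We now redefine $\kappa$ as $0$ where it is infinite, which does not change it on any thin event.

**Part 2: the estimate.** Let $(\lambda,\theta)\in\mathcal S$ with $|\lambda-\mu|\le c/(6L)$. Let $w\in\mathbb H_k$ agree with $\theta-\bar\theta$ from time $k$ on. Then $\|w\|\le2R$, and $1_Bw$ is flat for $B=\{[\Delta(w)]_k\le c[w]_k\}$. Consequently, on every thin event,
$$[\theta]_k\le[\bar\theta]_k+\kappa+c^{-1}[\Delta(w)]_k.$$
From time $k$ on, $\Phi^\mu(\bar\theta+w)$ and $\Phi^\mu(\theta)$ differ only through $f_k^\mu$. Therefore
$$[\Delta(w)]_k\le[\Phi^\mu(\theta)]_k+[\Phi^\mu(\bar\theta)]_k+2a_k+\rho_k(|\theta_{k-1}|+|\bar\theta_{k-1}|).$$
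Also, (H2) and (2) give
$$[\Phi^\mu(\theta)]_k\le[\Phi^\lambda(\theta)]_k+\rho_k|\theta_{k-1}|+3L[a]_k+\tfrac c2[\theta]_k.$$
These three inequalities yield (9), with a finite $\kappa_k$ that depends on $(\mu,\bar\theta)$ but not on $(\lambda,\theta)$.

The projection of $\mathcal S$ on $[0,1]$ is covered by finitely many intervals of radius $c/(6L)$ centred at its own points. Take the maximum of the corresponding variables $\kappa_k$ and apply Lemma 2.6. $\square$

**Remark 1.** A bound on exact solutions cannot replace (8). Take $N=r=1$, $W_0$ uniform on $(0,1)$, $f=h=0$, $g_0(x)=x$ and
$$g_1^\lambda(x)=(W_0+1-2\lambda)x-\lambda W_0.$$
For $\lambda\le1/2$ the solution is bounded by $1/2$. For $\lambda>1/2$ there is no square-integrable solution.

The second theorem involves only the given system.

**Theorem 2.9.** *Assume (H1).*

*(i) If (4) holds on the closed ball with centre $\bar\theta$ and radius $R$, and $\|e-\Phi(\bar\theta)\|<R/C_0$, then (1) has exactly one solution in this ball.*

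*(ii) If (4) holds on $\mathbb H$, then (1) is well posed with constant $C_0$.*

*Proof.* Only existence in (i) needs proof. The operator $\Phi(\bar\theta+\cdot)-e$ also satisfies (H1), so we may assume $\bar\theta=e=0$. Put
$$\Phi^\lambda(\theta)=\Phi(\theta)-\Phi((\lambda-1)\theta)+\lambda\Phi(0).$$
This is a deformation with $\Phi^1=\Phi$, although it need not satisfy (H2). For $\|\theta\|\le R$, (4) gives
$$\|\Phi^\lambda(\theta)-\Phi^\lambda(0)\|\ge(2-\lambda)\|\theta\|/C_0\ge\|\theta\|/C_0.$$
Thus (8) holds with $\delta\ge R/C_0-\|\Phi(0)\|$. Lemma 2.7, applied to each $\Phi^\lambda$, gives (9). Now use Lemma 2.6. $\square$

**Corollary 2.10.** *Let $(Tz)_k=F_kz_{k-1}+G_kz_k+\mathbb E_k[H_{k+1}z_{k+1}]$, with adapted matrices satisfying $|F_k|,|H_k|\le\rho_k$ and $|G_k|\le L$. If $T$ is bounded below or surjective on $\mathbb H$, then it is bijective.*

*Proof.* The first case is Theorem 2.9. The adjoint
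$$(T^*y)_k=H_k^\top y_{k-1}+G_k^\top y_k+\mathbb E_k[F_{k+1}^\top y_{k+1}]$$
has the same form. If $T$ is surjective, then $T^*$ is bounded below and hence bijective. So is $T$. $\square$

**Remark 2.** (i) Theorem 2.9 fails on an infinite horizon. The map $\theta\mapsto(\theta_k-2\theta_{k-1})_{k\ge0}$ is bounded below on $\ell^2$, but its range does not contain $(1,0,0,\dots)$.

(ii) It also fails in continuous time, as one sees with holomorphic martingales [20]. Let $B$ be a complex Brownian motion on $[0,1]$. Let $\vartheta_t$ be $\int_0^t(1-s)^{-1}dB_s$ stopped on reaching the unit circle, so that $|\vartheta_1|=1$. Consider
$$dX=Z\,dB,\quad dY=Z\,dB+Z'\,d\bar B,\quad X_0=0,\quad Y_1=(1-\vartheta_1)X_1+\xi.$$
The terminal condition reads $\xi=Y_0+\int_0^1Z'\,d\bar B+\vartheta_1X_1$. Since $[B,B]=0$, the product $\vartheta X$ is an integral against $B$, so the three terms are orthogonal. Hence $\mathbb E|Y_1|^2=\mathbb E|\xi|^2$ for every square-integrable solution. This gives the stability estimate, because inhomogeneous terms in the dynamics can be absorbed into $\xi$. But for $\xi=\vartheta_1$, taking the inner product with $\vartheta_1$ gives $1=\mathbb EX_1=0$. So there is no solution.

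We next reduce (4) to a statement about linear equations.

**(H3)** The coefficients are $C^1$ in $x$, with $|\partial f_k|,|\partial h_k|\le\rho_k$ and $|\partial g_k|\le L$.

Under (H1) and (H3), $\Phi$ is Lipschitz on $\mathbb H$. By dominated convergence it has the Gâteaux derivative
$$(\Phi'(\theta)z)_k=\partial f_k(\theta_{k-1})z_{k-1}+\partial g_k(\theta_k)z_k+\mathbb E_k[\partial h_{k+1}(\theta_{k+1})z_{k+1}].$$
This is the operator of the variational equation. It satisfies (H1) with $a=0$.

**Theorem 2.11.** *Assume (H1) and (H3). Then (1) is well posed with constant $C_0$ if and only if
$$\|z\|\le C_0\|\Phi'(\theta)z\|\qquad\text{for all }\theta,z\in\mathbb H.\tag{11}$$*

*Proof.* Differentiating (4) gives (11). Conversely, assume (11) and fix $0<\eta\le1/(4C_0)$. Apply Lemma 2.3 to
$$\Gamma_k=(f_k,g_k,h_k,\rho_k)\in C^1(\mathbb R^r;\mathbb R^{3r})\times\mathbb R.$$
On $\Omega_k$ we then have $\rho_k\le K$, and the coefficients and their derivatives are uniformly bounded and equicontinuous on bounded sets. Hence $\tilde\Phi$ is a continuously Fréchet differentiable map of the Banach space $\mathbb B=\{\theta\in\tilde{\mathbb H}:\|\theta\|_\infty<\infty\}$ into itself.

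Fix $\theta\in\mathbb B$ and put $T=\tilde\Phi'(\theta)$. By (11) and by (7) for $\Phi'(\theta)$,
$$\|z\|\le C_\eta\|Tz\|\quad\text{on }\tilde{\mathbb H},\qquad C_\eta=C_0/(1-C_0\eta).\tag{12}$$
Adding $1_{\Omega_k^c}z_k$ to $(Tz)_k$ extends $T$ by the identity on $\tilde{\mathbb H}^\perp$. Corollary 2.10 therefore shows that $T$ is bijective on $\tilde{\mathbb H}$.

Let $z\in\tilde{\mathbb H}$ satisfy $\sum_j|(Tz)_j|^2\le1$. Then $\|z\|\le C_\eta$. By Lemma 2.7 and (7), on every $(2C_0)^{-1}$-thin subset of $\Omega_k$,
$$[z]_k\le2C_0\big(1+\eta[z]_k+K|z_{k-1}|\big).$$
Lemma 2.4 now bounds $\|z\|_\infty$ independently of $\theta$. Thus the derivatives of $\tilde\Phi$ have uniformly bounded inverses on $\mathbb B$.

By the Hadamard–Lévy theorem [5, Section 15], a $C^1$ map of a Banach space with this property is a diffeomorphism of the whole space. For $\theta,\theta'\in\mathbb B$, integrate the derivative of $\tilde\Phi^{-1}$ along the segment joining their images. By (12),
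$$\|\theta-\theta'\|\le C_\eta\|\tilde\Phi(\theta)-\tilde\Phi(\theta')\|\le C_\eta\|\Phi(\theta)-\Phi(\theta')\|.$$
The last inequality holds because $\tilde\Phi_k(\theta)-\tilde\Phi_k(\theta')=1_{\Omega_k}(\Phi_k(\theta)-\Phi_k(\theta'))$.

Let $\eta\to0$ and $\mathbb P(\Omega_N)\to1$. Every element of $\mathbb H$ is a limit of elements of the corresponding spaces $\mathbb B$, so (4) holds on $\mathbb H$. Theorem 2.9 completes the proof. $\square$

For $\theta\in\mathbb H$, consider the Riccati recursion
$$D_N=\partial g_N(\theta_N),\qquad D_k=\partial g_k(\theta_k)-\mathbb E_k\big[\partial h_{k+1}(\theta_{k+1})D_{k+1}^{-1}\partial f_{k+1}(\theta_k)\big].\tag{13}$$

**(R)** There is a constant $C$ such that, for every $\theta\in\mathbb H$, all matrices in (13) are invertible and $|D_k^{-1}|\le C$.

Call the filtration *conditionally atomless* if no $\mathcal F_{k+1}$ contains an $\mathcal F_k$-atom. This holds when the conditional law of each $W_k$ given $\mathcal F_k$ has no atoms, since on an $\mathcal F_k$-atom $W_k$ would equal an $\mathcal F_k$-measurable variable.

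**Theorem 2.12.** *Assume (H1) and (H3). Then (R) implies that (1) is well posed. If the filtration is conditionally atomless, the converse also holds.*

*Proof.* Write $T=\Phi'(\theta)$ in the notation of Corollary 2.10. Under (R), backward elimination turns $Tz=e$ into $F_kz_{k-1}+D_kz_k=\hat e_k$, where
$$\hat e_N=e_N,\qquad\hat e_k=e_k-\mathbb E_k[H_{k+1}D_{k+1}^{-1}\hat e_{k+1}].$$
Backward induction gives $\|\hat e\|\le C\|e\|$, and forward induction gives $\|z\|\le C\|e\|$. The constants do not depend on $\theta$, so Theorem 2.11 applies.

For the converse, assume (11). Every non-null $B\in\mathcal F_k$, $k\ge1$, contains a non-null $\varepsilon$-thin event. To see this, shrink $B$ so that $\rho_k\le K$ on it, and apply (S) with $n\ge K^2/\varepsilon^2$. One of the $n$ pieces has conditional probability in $(0,1/n]$ on a non-null set of $\mathcal F_{k-1}$. Its intersection with that set is thin.

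Suppose $|D_j^{-1}|\le2C_0$ for $j>k$. Given $x\in\mathbb Q^r$, put $z_j=0$ for $j<k$, $z_k=x$, and $z_j=-D_j^{-1}F_jz_{j-1}$ for $j>k$. Then $(Tz)_k=D_kx$ and $(Tz)_j=0$ for $j>k$. If $k\ge1$, Lemma 2.7 gives $|x|\le2C_0|D_kx|$ on every $(2C_0)^{-1}$-thin event, hence almost surely. If $k=0$, the same inequality follows directly from (11). Thus $|D_k^{-1}|\le2C_0$, and (R) follows by backward induction. $\square$

The converse needs some assumption on the filtration. The deterministic system $\Phi(\theta_0,\theta_1)=(\theta_1,\theta_0)$ is well posed, but has $D_1=0$.

## 3. Equilibrium points for one kind of discrete-time nonzero-sum stochastic game

### 3.1. The Hamiltonian system

There are $\ell$ players. Player $i$ chooses an adapted square-integrable control with $u_{i,k}\in U_{i,k}$, where $U_{i,k}\subset\mathbb R^m$ is nonempty, closed and convex. We set $U_{i,N}=\{0\}$ and $u_k=(u_{1,k},\dots,u_{\ell,k})$. The state and the costs are
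$$X_0=x_0\in\mathbb R^n,\quad X_{k+1}=A_kX_k+B_ku_k+c_k,\qquad J_i(u)=\mathbb E\sum_{k=0}^Nl_i(k,X_k,u_k),$$
where $B_k=(B_{1,k},\dots,B_{\ell,k})$ and $l_i(N,\cdot)$ depends only on $x$.

**(H4)** $A_k,B_k,c_k$ are $\mathcal F_{k+1}$-measurable, $\mathbb E_k[|A_k|^2+|B_k|^2]\le C$, and $c_k\in L^2$. Each $l_i(k,\cdot)$ is $\mathcal F_k$-measurable, $C^1$ in $(x,u)$ and convex in $(x,u_i)$. Moreover, $l_i(k,0,0)\in L^1$ and $|\nabla l_i|\le C(1+|x|+|u|)$.

This allows random coefficients, and noise multiplying both the state and the controls. An *equilibrium point* is a control $u$ at which every $J_i$ is minimal with respect to $u_i$.

We also consider perturbations $e=(e^X,(e_i^u)_i,(e_i^Y)_i)\in\mathbb H$. Problem (NZG$_e$) is obtained by adding $e_k^X$ to the equation for $X_k$ and adding
$$\mathbb E\sum_k\big(\langle e^Y_{i,k},X_k\rangle-\langle e^u_{i,k},u_{i,k}\rangle\big)$$
to $J_i$. The original game is (NZG$_0$).

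Put $\theta_k=(X_k,v_k,Y_k)$ and $u_{i,k}=\Pi_{i,k}(v_{i,k})$, where $\Pi_{i,k}$ is the projection onto $U_{i,k}$. The Hamiltonian system is
$$\begin{cases}X_k-A_{k-1}X_{k-1}-B_{k-1}u_{k-1}-c_{k-1}=e_k^X,\\ \partial_{u_i}l_i(k,X_k,u_k)+\mathbb E_k[B_{i,k}^\top Y_{i,k+1}]+v_{i,k}-u_{i,k}=e^u_{i,k},\\ Y_{i,k}-\partial_xl_i(k,X_k,u_k)-\mathbb E_k[A_k^\top Y_{i,k+1}]=e^Y_{i,k}.\end{cases}\tag{14}$$
At $k=0$ the first line reads $X_0-x_0=e_0^X$, and at $k=N$ the conditional expectations are absent. This system has the form (1) and satisfies (H1). The adjoint pair of [22] is $P_{i,k}=\mathbb E_kY_{i,k+1}$, $Q_{i,k}=\mathbb E_k[Y_{i,k+1}W_k^\top]$, and the next lemma is the MP of that paper in the present setting.

**Lemma 3.1.** *Under (H4), the map $\theta\mapsto u$ is a bijection from the solutions of (14) onto the equilibrium points of (NZG$_e$), and $\|\theta\|\le C(1+\|u\|+\|e\|)$. If the gradients $\nabla l_i$ are uniformly Lipschitz, then any two solutions satisfy $\|\theta-\theta'\|\le C(\|u-u'\|+\|e-e'\|)$.*

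*Proof.* Given $u$ and $e$, the first and third lines of (14) determine $X$ and $Y$. A variation $\nu$ of $u_i$ changes the state by $Z$, where $Z_0=0$ and $Z_{k+1}=A_kZ_k+B_{i,k}\nu_k$. Summation by parts gives
$$\mathbb E\sum_k\langle\partial_xl_i+e^Y_{i,k},Z_k\rangle=\mathbb E\sum_{k<N}\langle Y_{i,k+1},B_{i,k}\nu_k\rangle.$$
The gradient of the perturbed cost in $u_i$ is therefore
$$\gamma_{i,k}=\partial_{u_i}l_i+\mathbb E_k[B_{i,k}^\top Y_{i,k+1}]-e^u_{i,k}.$$
By convexity and localization on events of $\mathcal F_k$, the control $u_i$ is a best response exactly when $u_{i,k}=\Pi_{i,k}(u_{i,k}-\gamma_{i,k})$ for all $k$. The second line of (14) says that $v=u-\gamma$, which proves the bijection. The estimates follow by forward induction for $X$, backward induction for $Y$, and this formula for $v$. $\square$

### 3.2. Existence and uniqueness of equilibrium points

**Theorem 3.2.** *Assume (H4).*

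*(i) Suppose there are $\delta,R>0$ such that, for $0\le\lambda\le1$ and $\|e\|\le\delta$, every equilibrium point of (NZG$_e$) with $l_i$ replaced by $\lambda l_i+(1-\lambda)|u_i|^2/2$ has $\|u\|\le R$. Then (NZG$_0$) has an equilibrium point.*

*(ii) Let $U_{i,k}=\mathbb R^m$ for $k<N$. Let $q_i(k,\cdot)$ be quadratic forms satisfying the conditions on $l_i$ in (H4), and suppose that for every $\eta>0$,
$$|\nabla l_i-\nabla q_i|\le C(\eta)+\eta(|x|+|u|).$$
If the LQ game with costs $q_i$ has an equilibrium point for every $e$, then that point is unique, and (NZG$_e$) has an equilibrium point for every $e$.*

*Proof.* (i) Let $\Phi$ and $\Phi^*$ be the operators (14) for $\lambda=1$ and $\lambda=0$. Join the identity to $\Phi^*$, and then $\Phi^*$ to $\Phi$, by segments. On the first segment one determines successively $Y$, $v$ and $X$ from the residual $e$, which gives $\|\theta\|\le C(1+\|e\|)$. On the second segment, Lemma 3.1 and the hypothesis bound all $\theta$ whose residual has norm at most $\delta$. Hence (8) holds on a large sphere, and Theorem 2.8 applies.

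(ii) For the LQ game, the operator (14) is $T$ plus a constant, with $T$ linear and surjective. By Corollary 2.10, $T$ is bijective. This gives uniqueness and an estimate $\|\theta\|\le C_0\|T\theta\|$. The growth condition gives $\|\Phi(\theta)-e-T\theta\|\le C+\|\theta\|/(2C_0)$. Apply Theorem 2.8 to $(1-\lambda)T+\lambda(\Phi-e)$ on a large sphere. $\square$

Call the game *well posed* if every (NZG$_e$) has exactly one equilibrium point and this point is a Lipschitz function of $e$.

When the costs are $C^2$, evaluate their second derivatives along an arbitrary adapted square-integrable pair $(X,u)$. Starting from $K_{i,N}=\partial_{xx}l_i(N,X_N)$, define
$$\begin{aligned}S_k&=\big(\partial_{u_iu}l_i+\mathbb E_k[B_{i,k}^\top K_{i,k+1}B_k]\big)_{i},\\ \Lambda_k&=\big(\partial_{u_ix}l_i+\mathbb E_k[B_{i,k}^\top K_{i,k+1}A_k]\big)_{i},\\ K_{i,k}&=\partial_{xx}l_i+\mathbb E_k[A_k^\top K_{i,k+1}A_k]-\big(\partial_{xu}l_i+\mathbb E_k[A_k^\top K_{i,k+1}B_k]\big)S_k^{-1}\Lambda_k.\end{aligned}\tag{15}$$
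Here $(\cdot)_i$ stacks block rows, and $\partial_{xu}l_i$ is the Jacobian of $\partial_xl_i$ in $u$.

**(A\*)** All matrices $S_k$ are invertible, with $|S_k^{-1}|\le C$ uniformly in $(X,u)$.

**Theorem 3.3.** *Assume (H4), and let the gradients $\nabla l_i$ be uniformly Lipschitz.*

*(i) Suppose that $\|u-u'\|\le C\|e-e'\|$ whenever $u,u'$ are equilibrium points of (NZG$_e$), (NZG$_{e'}$). Then equilibrium points exist for all $e$, and the game is well posed.*

*(ii) Let the costs be $C^2$ and $U_{i,k}=\mathbb R^m$ for $k<N$. Then (A\*) implies that the game is well posed. If the filtration is conditionally atomless, (A\*) is also necessary.*

*Proof.* By Lemma 3.1, the hypothesis of (i) gives (4), so Theorem 2.9 applies. The same lemma shows that the game is well posed exactly when (14) is.

For (ii), compute (13) for the system (14). At time $N$ we have $D_N(x,v,y)=(x,v,(y_i-K_{i,N}x)_i)$. Suppose that $K_{i,k+1}$ is bounded and that the $Y_i$-component of $D_{k+1}^{-1}(\xi,0,0)$ is $K_{i,k+1}\xi$. Then
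$$D_k(x,v,y)=\Big(x,\ \ \Lambda_kx+S_kv,\ \ \big(y_i-\partial_{xx}l_i\,x-\partial_{xu}l_i\,v-\mathbb E_k[A_k^\top K_{i,k+1}(A_kx+B_kv)]\big)_i\Big).$$
This matrix is bounded and block triangular, with diagonal blocks $I,S_k,I$. So $D_k^{-1}$ is uniformly bounded exactly when $S_k^{-1}$ is. In that case (15) shows that the induction hypothesis holds at time $k$. Thus (A\*) is equivalent to (R), and Theorem 2.12 applies. $\square$

## 4. Applications

### 4.1. Example 1

Consider (3) with $X_k,P_k\in\mathbb R^n$ and with $\varphi(N,\cdot)$ depending only on $x$. Suppose there are $c_1,c_2\ge0$ with $c_1+c_2>0$ such that, for $\theta=(x,p,q)$ and $k<N$,
$$\begin{aligned}\langle b,p\rangle+\operatorname{tr}[\sigma^\top q]-\langle\varphi,x\rangle&\le C(1+|\theta|)-c_1|x|^2-c_2(|p|^2+|q|^2),\\ \langle\varphi(N,x),x\rangle&\ge c_1|x|^2-C(1+|x|).\end{aligned}\tag{16}$$
This is a monotonicity condition of the type in [18] with one of the two points frozen at the origin. It places no restriction on the increments of the coefficients.

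**Proposition 1.** *If the coefficients of (3) are continuous, have linear growth and satisfy (16), then (3) has a solution in $\mathbb H$.*

*Proof.* Multiply all right-hand sides of (3) by $\lambda$, so that $\Phi^0$ is the identity. If $\|\Phi^\lambda(\theta)\|\le1$ and $Y_k=\varphi(k,\theta_k)$, then
$$\mathbb E\langle X_{k+1},Y_{k+1}\rangle=\mathbb E\big[\langle b(k,\theta_k),P_k\rangle+\operatorname{tr}[\sigma(k,\theta_k)^\top Q_k]\big]+O(1+\|\theta\|),$$
uniformly in $\lambda$. Subtract $\mathbb E\langle X_k,Y_k\rangle$ and sum over $k$. Since $|X_0|\le|x_0|+1$, (16) gives
$$c_1\|X\|^2+c_2\|(P,Q)\|^2\le C(1+\|\theta\|).$$
Backward induction gives $\|\theta\|\le C(1+\|X\|)$, and forward induction gives $\|\theta\|\le C(1+\|(P,Q)\|)$. Hence $\|\theta\|\le C$, and Theorem 2.8 applies. $\square$

### 4.2. Example 2

In the unconstrained game of Section 3, let $A_k,B_k$ be $\mathcal F_k$-measurable, and let
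$$l_i(k,x,u)=\phi_i(k,x)+\psi_i(k,u_i).$$
Assume (H4), and assume these functions are $C^2$ with $0\le\partial^2\phi_i\le CI$ and $C^{-1}I\le L_{i,k}:=\partial^2\psi_i\le CI$ for $k<N$. Put
$$\alpha_{i,k}=\mathbb E_kK_{i,k+1},\qquad\Xi_k=I+\sum_iB_{i,k}L_{i,k}^{-1}B_{i,k}^\top\alpha_{i,k}.$$
The Sylvester and Woodbury identities reduce (15) to
$$\det S_k=\det\Xi_k\prod_i\det L_{i,k},\qquad K_{i,k}=\partial^2\phi_i+A_k^\top\alpha_{i,k}\Xi_k^{-1}A_k.\tag{17}$$
A bounded matrix has a bounded inverse exactly when its determinant stays away from zero. Thus (A\*) says that the matrices $\Xi_k^{-1}$ are uniformly bounded.

For two players and deterministic LQ data, $\Xi_k$ is the matrix $\Phi_k$ of [22, Section 4.2], and (A\*) is assumption (A) of that paper. So (A) is the LQ case of a criterion that is exact for nonlinear costs under conditionally atomless noise. For a scalar state the criterion always holds.

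**Proposition 2.** *If $n=1$, the game of this example is well posed for every finite horizon, every number of players and every filtration.*

*Proof.* Backward induction in (17) gives $0\le K_{i,k}\le C$ and $\Xi_k\ge1$. Apply Theorem 3.3. $\square$

Such a game need not be monotone. For $N=1$, two players, $B_{i,0}=1$, $\psi_i=u_i^2/2$ and terminal costs $4x^2$ and $0$, the Jacobian of the players' gradients is $\begin{pmatrix}9&8\\0&1\end{pmatrix}$. Its symmetric part is indefinite.

## 5. Comparisons and concluding remarks

The closest solvability results are [11] and [17]. They assume Lipschitz coefficients and use monotonicity to obtain estimates along a whole path of equations. Theorem 2.9 needs neither the Lipschitz condition nor the path. Theorem 2.8 keeps the path, but needs no estimate on differences of solutions and so allows nonuniqueness. Theorems 2.11 and 2.12 provide counterparts, for nonlinear systems with random coefficients, of the linear criterion in [11, Theorem 3.1]. The use of a Riccati-type equation attached to the linearization is related to the continuous-time approach of [16].

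The random fixed point theorems of [6] and [19] concern local operators, which exclude the conditional expectation in (1). Jacobovic, Levy and Solan [10] proved existence of equilibria in Bayesian games with nested information, finitely many actions and bounded payoffs. Their combination of a finite approximation with a selection of limit points is the closest precedent for Lemmas 2.2 and 2.5. In their setting the unknowns are bounded from the start. Here a pointwise bound has to be derived from a mean-square hypothesis, through Lemmas 2.3, 2.4 and 2.7 and the proof of Theorem 2.8. Degree arguments through finite-dimensional approximations are classical [2], but the norm convergence of approximate solutions required there can fail for (1).

The results have three limitations. They concern finite horizons in discrete time, and Remark 2 shows that Theorem 2.9 fails without either restriction. Necessity of the Riccati condition is proved for conditionally atomless filtrations only. Finally, for the nonlinear dynamics of [22], Section 2 applies to the Hamiltonian system, but a convexity condition such as the one in that paper is still needed to identify its solutions as equilibrium points.

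## REFERENCES

[1] Z. Artstein, A note on Fatou's lemma in several dimensions, *J. Math. Econom.*, **6** (1979), 277–282.

[2] F. E. Browder and W. V. Petryshyn, Approximation methods and the generalized topological degree for nonlinear mappings in Banach spaces, *J. Funct. Anal.*, **3** (1969), 217–245.

[3] C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Math. 580, Springer, Berlin, 1977.

[4] R. Chen and Q. Zhang, Fully coupled nonlinear forward-backward stochastic difference equations: Spectral contraction and infinite-horizon maximum principle, arXiv:2609.11354.

[5] K. Deimling, *Nonlinear Functional Analysis*, Springer, Berlin, 1985.

[6] S. Drapeau, M. Karliczek, M. Kupper and M. Streckfuß, Brouwer fixed point theorem in $(L^0)^d$, arXiv:1305.2890.

[7] E. B. Dynkin and I. V. Evstigneev, Regular conditional expectations of correspondences, *Theory Probab. Appl.*, **21** (1977), 325–338.

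[8] H. Föllmer and A. Schied, *Stochastic Finance: An Introduction in Discrete Time*, 4th edition, De Gruyter, Berlin, 2016.

[9] Y. Hu and S. Peng, Solution of forward-backward stochastic differential equations, *Probab. Theory Related Fields*, **103** (1995), 273–283.

[10] R. Jacobovic, Y. J. Levy and E. Solan, Bayesian games with nested information, *Theoretical Economics*, **21** (2026), 204–240.

[11] S. Ji and H. Liu, Solvability of one kind of forward-backward stochastic difference equations, arXiv:1901.02143.

[12] J. Komlós, A generalization of a problem of Steinhaus, *Acta Math. Acad. Sci. Hungar.*, **18** (1967), 217–229.

[13] X. Lin and W. Zhang, A maximum principle for optimal control of discrete-time stochastic systems with multiplicative noise, *IEEE Trans. Automat. Control*, **60** (2015), 1121–1126.

[14] J. Lindenstrauss, A short proof of Liapounoff's convexity theorem, *J. Math. Mech.*, **15** (1966), 971–972.

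[15] J. Ma, P. Protter and J. Yong, Solving forward-backward stochastic differential equations explicitly: A four step scheme, *Probab. Theory Related Fields*, **98** (1994), 339–359.

[16] J. Ma, Z. Wu, D. Zhang and J. Zhang, On well-posedness of forward-backward SDEs: A unified approach, *Ann. Appl. Probab.*, **25** (2015), 2168–2214.

[17] Z. Niu, Q. Meng, X. Li and M. Tang, Fully coupled nonlinear FBSΔEs: Solvability and LQ control insights, arXiv:2410.01749.

[18] S. Peng and Z. Wu, Fully coupled forward-backward stochastic differential equations and applications to optimal control, *SIAM J. Control Optim.*, **37** (1999), 825–843.

[19] A. Ponosov, A fixed-point theorem for local operators with applications to stochastic equations, arXiv:2208.00674.

[20] N. Th. Varopoulos, The Helson–Szegő theorem and $A_p$-functions for Brownian motion and several variables, *J. Funct. Anal.*, **39** (1980), 85–121.

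[21] Y. Wu, X. Li and Q. Meng, Discrete-time LQ stochastic two-person nonzero-sum difference games with random coefficients: Open-loop Nash equilibrium, arXiv:2410.01741.

[22] Z. Wu and F. Zhang, Maximum principle for discrete-time stochastic optimal control problem and stochastic game, *Math. Control Relat. Fields*, **12** (2022), 475–493.

[23] J. Yong, Finding adapted solutions of forward-backward stochastic differential equations: Method of continuation, *Probab. Theory Related Fields*, **107** (1997), 537–572.

[24] Y. Zheng, Q. Meng and M. Tang, Fully coupled nonlinear mean-field FBSΔEs: Solvability and an LQ buffer-adjustment illustration, arXiv:2610.02467.
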